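# Universality and Hardness of Penalty Tuning for Autonomous Mobility-on-Demand via Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solovey, Salazar and Pavone reduce congestion-aware routing for Autonomous Mobility-on-Demand (AMoD) to traffic assignment, replacing the rebalancing constraints by dummy edges whose cost is scaled by a penalty $L$. The fraction $\delta(L)$ of unfulfilled rebalancing requests tends to zero as $L$ grows, and they suggest tuning $L$ by binary search. We ask whether a larger penalty always fulfills at least as many requests. It does if at most two vertices lack vehicles, or if passenger routes are fixed. Just beyond these cases, $\delta$ is arbitrary. With standard travel times and three passenger requests, only one of which has a choice of route, $\delta$ can approximate any continuous function from a compact interval of penalties to $[0,1]$. It is NP-hard to tell whether some penalty in a given range fulfills 99% of the requests or none fulfills more than 1%. We also show that the largest factor by which $\delta$ can increase is $\Theta(\rho^{4/5})$, where $\rho$ is the total vehicle deficit divided by the smallest one, and that this order is attained on a two-way ring road. Finally, adding one bypass per dummy edge limits every increase to 8.2 percentage points, and steeper dummy costs then make the limit arbitrarily small.

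## I. Introduction

An AMoD operator routes both occupied and empty vehicles, and the two compete for the same roads. Empty vehicles have no prescribed destinations, so solvers for the traffic assignment problem (TAP) do not apply directly. Solovey, Salazar and Pavone [1] overcome this by sending all empty vehicles to a dummy vertex. The vertex is reached through dummy edges, one for each location that lacks vehicles, and congestion on these edges spreads the vehicles in roughly the right proportions.

The reduction has one parameter, the free-flow time $L$ of the dummy edges. It is proved in [1] that the unfulfilled fraction $\delta(L)$ stays below any positive target once $L$ is large enough. A needlessly large $L$ slowed the solver in their experiments, and they recommend binary search over $L$. To locate the smallest adequate penalty, such a search needs $\delta$ to be nonincreasing, as it was in those experiments. We therefore ask: *which functions can $\delta$ be?* We call a pair $L<L'$ with $\delta(L)<\delta(L')$ a *rebound*.

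*Statement of contributions:* We first prove that there are no rebounds when at most two vertices lack vehicles, or when passenger flows are fixed (Theorem 1). A rebound thus needs at least three passenger requests, one of which has a choice of route.

Our main result is that these minimal ingredients already produce every continuous curve, to any accuracy (Theorem 2). For example, doubling $L$ can raise $\delta$ from below 1% to above 99%. The construction is efficient, and shows that the smallest adequate penalty is NP-hard to approximate within any constant factor (Theorem 3).

We then determine the order of the worst rebound in terms of the demand alone (Theorem 4). Other smooth dummy costs also admit rebounds by arbitrarily large factors (Theorem 5), but a small change to the dummy network bounds rebounds additively (Theorem 6).

*Organization:* Section II discusses earlier work and Section III sets up the model. Section IV treats the monotone cases. Section V proves universality and hardness. Section VI bounds the size of rebounds, and Section VII presents the modified reduction. Section VIII lists open questions.

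## II. Related Work

Congestion-aware AMoD routing has been studied with hard road capacities [2] and with flow-dependent travel times [1], [3]. For penalty methods in general, it is classical that the penalty term, without its weight, is nonincreasing in that weight [4]. In the reduction of [1], this term is a quintic polynomial and differs from $\delta$. We know of no earlier study of the monotonicity of $\delta$.

Non-monotone behavior in traffic networks goes back to Braess [5] and Fisk [6]. Cominetti, Dose and Scarsini [7] give conditions under which equilibrium loads are monotone in the demand. For a single commodity, Granot and Veinott [8] obtain comparative statics from cycle decompositions, and Veinott [9] connects network flows with weighted majorization. Theorem 1 uses both ideas.

Equilibria can have exponentially many breakpoints as a function of the demand [10] or of a price [11], and so can regularization paths [12]. Closest to our hardness result, Sugishita and Carvalho [13] prove that bilevel linear programming is NP-hard with a single upper-level variable. Sharma [14] studies the complexity of tuning a Lasso penalty against a validation loss. In those problems the tuning criterion is a separate part of the input. Here it is fixed: it measures the violation of the same constraints that the parameter penalizes.

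The wires in our construction adapt Itai's simulation of linear programs by two-commodity flows [15], refined in [16]. That simulation uses hard capacities, whereas we have only smooth travel times, and our second commodity is induced by the first. The ternary digit extraction and the geometrically weighted gates in Section V appear in [13].

## III. Preliminaries

### A. AMoD as TAP

The road network is a strongly connected directed graph $G=(V,E)$, possibly with parallel edges. An edge $e$ has a free-flow time $\phi_e>0$, a capacity $\kappa_e>0$, and the Bureau of Public Roads (BPR) travel time
$$c_e(x)=\phi_e\bigl(1+0.15\,(x/\kappa_e)^4\bigr).$$
The *real cost* of a total flow $x$ is $F_E(x)=\sum_{e\in E}x_ec_e(x_e)$.

A request $(\lambda,o,d)$ asks for $\lambda$ units of flow from $o$ to $d$. Let $r_i$ be the passenger arrivals minus the passenger departures at vertex $i$. If $r_i<0$, we call $i$ a *deficit vertex* and put $\kappa_i=-r_i$. We write $\kappa$ for the vector of deficits, assume that $R=\sum_i\kappa_i>0$, and put $\rho=R/\min_i\kappa_i$.

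The reduction of [1] adds a vertex $n$. Each deficit vertex $i$ receives a BPR edge $(i,n)$ with capacity $\kappa_i$ and free-flow time $L>0$. Each vertex with $r_i>0$ receives a request $(r_i,i,n)$, whose vehicles are the *rebalancers*. One then minimizes the total cost over real and dummy edges. An optimum uses only simple routes, and each request uses only routes of least marginal cost.

The flows on the dummy edges form the *delivery vector* $y\in Y=\{y\ge0:\sum_iy_i=R\}$. With $y(L)$ denoting its optimal value,
$$\delta(L)=\frac{\|y(L)-\kappa\|_1}{2R}.$$
The total shortfall and the total excess of $y(L)$ both equal $R\delta(L)$.

### B. The Penalty Term

Let $U(y)$ be the least real cost of a routing with delivery vector $y$. This function is finite and convex on $Y$, and $U(\kappa)$ is the AMoD optimum. For $t\ge0$ put
$$\psi(t)=t^5-5t+4=(t-1)^2(t^3+2t^2+3t+4)\ge4(t-1)^2. \tag{1}$$
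Since $\sum_i y_i=\sum_i\kappa_i$, the dummy edges cost $L(1.15R+H(y))$, where
$$H(y)=\sum_i\kappa_i\Psi(y_i/\kappa_i),\qquad \Psi=0.15\,\psi .$$
Thus $y(L)$ minimizes $U+LH$ over $Y$.

More generally, call $\Psi:[0,\infty)\to\mathbb R$ *admissible* if it is convex and continuously differentiable, with $\Psi(1)=\Psi'(1)=0$. Any dummy cost $L\kappa_if(y_i/\kappa_i)$ with $f$ convex and continuously differentiable takes this form after subtracting the tangent of $f$ at $1$. For every admissible $\Psi$ the vector $y(L)$ is unique, because $F_E$ is strictly convex and $y_i-\kappa_i$ is the net road inflow at $i$. Unless stated otherwise, $\Psi=0.15\,\psi$.

**Lemma 1 (Comparison of two penalties).** *Let $\Psi$ be admissible, $L<L'$, $y=y(L)$ and $y'=y(L')$. Then $\langle\nabla H(y'),y-y'\rangle\ge0$, and hence $H(y')\le H(y)$.*

*Proof.* The optimality of $y'$, the optimality of $y$, and the convexity of $H$ give, in turn,
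$$L'\langle\nabla H(y'),y-y'\rangle\ge U(y')-U(y)\ge L\langle\nabla H(y),y-y'\rangle\ge L\langle\nabla H(y'),y-y'\rangle .$$
The first claim follows from $L'>L$, and the second from convexity. ∎

### C. Discussion

Like the guarantees of [1], our results concern exact optima. They are consistent with those guarantees, since $\delta(L)\to0$ as $L\to\infty$ on every instance. Binary search from a valid bracket also still returns *some* adequate penalty. At issue is whether that penalty is near the smallest one, and whether a penalty above an adequate one is safe.

## IV. The Monotone Cases

**Theorem 1 (No rebounds).** *The function $\delta$ is nonincreasing if (i) there are at most two deficit vertices, or (ii) the passenger flows are held fixed. In case (ii), $\sum_i\kappa_i\,g(y_i(L)/\kappa_i)$ is nonincreasing in $L$ for every convex $g:\mathbb R\to\mathbb R$.*

*Proof.* Let $L<L'$, and use primes for quantities at $L'$.

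(i) With one deficit vertex, $\delta=0$. With two, $Y$ is a segment on which $H$ is strictly convex and minimal at $\kappa$. Suppose $y$ and $y'$ lie strictly on opposite sides of $\kappa$. Then $U(\kappa)\le\max\{U(y),U(y')\}$, so $\kappa$ is strictly better than one of them, a contradiction. Hence they lie on the same side, and $H(y')\le H(y)$ implies that $y'$ is at least as close to $\kappa$.

(ii) The rebalancers share a destination, so they form a single-commodity flow $z$. The circulation $z'-z$ is a positive combination $\sum_C\theta_C\chi_C$ of signed simple cycles, each agreeing in sign with $z'-z$ on its edges [17]. Thus $\chi_C$ is a feasible direction at $z$, and $-\chi_C$ is a feasible direction at $z'$.

Put $t_i=y_i/\kappa_i$. A cycle through $n$ increases one dummy edge $(i,n)$ and decreases another, $(j,n)$, so that $t_i'>t_i$ and $t_j'<t_j$. Let $a$ and $a'$ be the derivatives of the real cost along $\chi_C$ at $z$ and $z'$. Sign agreement and convexity give $a'\ge a$. Optimality gives
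$$a+L\bigl(\Psi'(t_i)-\Psi'(t_j)\bigr)\ge0\ge a'+L'\bigl(\Psi'(t_i')-\Psi'(t_j')\bigr).$$
Therefore
$$L'\bigl(\Psi'(t_i')-\Psi'(t_j')\bigr)\le L\bigl(\Psi'(t_i)-\Psi'(t_j)\bigr)\le L\bigl(\Psi'(t_i')-\Psi'(t_j')\bigr).$$
As $\Psi'$ is strictly increasing, this forces $t_i'\le t_j'$.

Let $g'$ be the right derivative of $g$. Summing over the cycles through $n$,
$$\sum_i\kappa_i\bigl(g(t_i)-g(t_i')\bigr)\ge\sum_i g'(t_i')(y_i-y_i')=\sum_C\theta_C\bigl(g'(t'_{j(C)})-g'(t'_{i(C)})\bigr)\ge0 .$$
The choice $g(t)=|t-1|$ gives the statement about $\delta$. ∎

Case (i) covers all instances with at most two passenger requests, since every deficit vertex is an origin. Case (ii) covers instances in which each passenger has only one simple route, such as two-way trees. It also covers schemes that route the passengers in advance.

## V. Circuits as AMoD

Call an instance *minimal* if it has three passenger requests, all with the same destination, and two of them have only one simple route. We show that a minimal instance can evaluate a circuit, reading the input from $L$ and writing the output to $\delta(L)$.

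### A. Stiff and Wide Edges

We use two kinds of BPR edges. A *stiff* edge has $\phi_e=B/(0.15\kappa_e)$ for a large number $B$. Its cost is
$$xc_e(x)=1.75\,\phi_ex-4B+B\,\psi(x/\kappa_e), \tag{2}$$
and we define its *length* to be $1.75\phi_e$.

A *wide* edge has a very large capacity, and its length is $\phi_e$. Given a tolerance $\eta$, we always choose the wide capacities last. We make them so large that the quintic terms of all wide edges sum to at most $\eta$ for every routing along simple routes.

Once route lengths are balanced, the last term of (2) holds the flow on a stiff edge near its capacity. The next lemma quantifies this.

**Lemma 2 (Stiff edges enforce equations).** *Let $\Xi\subset\mathbb R^N$ be a polytope defined by $\xi\ge0$ and equations with 0/1 coefficients. For each $e$ in a finite set, let $x_e(\xi)$ be a sum of distinct coordinates and let $0<\kappa_e\le\bar\kappa$. Suppose that $\Xi^\circ=\{\xi\in\Xi:x_e(\xi)=\kappa_e\text{ for all }e\}$ is nonempty. Let $\Phi:\Xi\to[-C,C]$ be $C$-Lipschitz in the maximum norm, where $C\ge1$. Let $0<\eta\le1$ and $B\ge C(\bar\kappa\,CN\,N!/\eta)^2$.*

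*If $\xi$ minimizes $\Phi+B\sum_e\psi(x_e/\kappa_e)$ over $\Xi$ up to an additive $\eta$, then some $\xi^\circ\in\Xi^\circ$ satisfies*
$$\|\xi-\xi^\circ\|_\infty\le\eta,\qquad \Phi(\xi^\circ)\le\min_{\Xi^\circ}\Phi+2\eta .$$

*Proof.* We have $\Phi(\xi)+B\sum_e\psi(x_e(\xi)/\kappa_e)\le\min_{\Xi^\circ}\Phi+\eta$. By (1), $4B(x_e(\xi)/\kappa_e-1)^2\le 2C+1\le4C$. Hence $|x_e(\xi)-\kappa_e|\le\eta/(CN\,N!)$.

We now apply the following form of Hoffman's bound [18, Theorem 10.5, with zero objective]. If $M\xi\le b$ and the system $M\zeta\le b'$ is solvable, then it has a solution with $\|\xi-\zeta\|_\infty\le N\Delta\|b-b'\|_\infty$. Here $\Delta$ bounds the absolute entries of the inverses of the nonsingular submatrices of $M$.

For entries in $\{0,\pm1\}$ we may take $\Delta=N!$. This gives $\xi^\circ\in\Xi^\circ$ within distance $\eta/C$ of $\xi$, and $\Phi(\xi^\circ)\le\Phi(\xi)+\eta$. ∎

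### B. The Construction

Consider variables $z_j\in[0,1]$, including an input $z_0$ and an output $z_J$. A *literal* is $z_j$ or $1-z_j$. A *unit equation* states that a list of literals, possibly with repetitions, sums to $1$.

Fix a system of unit equations with nonempty solution set $P$ and $m$ literal occurrences. Fix also a rational vector $w$, an integer $K\ge1$, and rationals $\sigma\in(0,1]$ and $L_1>0$. Put
$$R=K+m+2,\qquad \kappa=(R-1-\sigma,\;1,\;\sigma),$$
$$\hat y(z)=(R-Kz_J-z_0,\;Kz_J,\;z_0),\qquad \Phi_L(z)=w\cdot z+L\,H(\hat y(z)).$$
The passenger requests are $(\kappa_i,o_i,s)$ for $i=1,2,3$, so all rebalancers start at $s$. The network has three parts.

*The chain.* A series of stages leads from $o_2$ to $s$. Each stage consists of internally disjoint parallel paths, its *branches*. First comes one stage per variable, with branches labeled $z_j$ and $1-z_j$. Then comes one stage per equation, with one branch per literal occurrence. A branch alternates between wide edges, called *spacers*, and stiff edges of capacity $1$. It begins and ends with a spacer, and has one stiff edge for each probe that visits it.

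*The probes.* A probe is a path from $s$ to some $o_i$. It alternates between its own new wide edges and stiff edges of the chain. Each stiff edge belongs to exactly one probe. There are four types:

- One *wire* for each literal occurrence. It visits the branch of that occurrence, then the variable branch labeled by the same literal, and ends at $o_1$.
- $K$ *output probes*, which visit the variable branch $1-z_J$ and end at $o_2$.
- One *input probe*, which visits the variable branch $1-z_0$ and ends at $o_3$.
- One direct edge from $s$ to $o_1$.

*The return edges.* Wide edges lead from $o_1$ and $o_3$ to $s$. They are the only roads leaving these two vertices, so the instance is minimal. The network is strongly connected.

It remains to set the lengths. Let $A$ be the common length of the stiff edges, and let $\Gamma=(2R)^4$.

1. Give every probe total length $3A$.
2. Give the variable branch $z_j$ total length $M+w_j$, and every other branch total length $M$. Take $M$ large enough that each spacer can be made longer than $3A\Gamma$, and make it so.
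3. Make each return edge longer than $\Gamma$ times the sum of all lengths in the chain.

All wide capacities are taken to be at least $2R$.

### C. Analysis

**Lemma 3 (Simulation of linear systems).** *The parameters can be chosen so that, for every $L\in(0,L_1]$, some $z\in P$ satisfies*
$$\|y(L)-\hat y(z)\|_1\le1,\qquad \Phi_L(z)\le\min_P\Phi_L+2 .$$
*The instance is rational, and is computable in time polynomial in $K$ and the bit size of the other data.*

*Proof.* We first identify the routes in use. No edge carries more than $2R$ units. Hence the marginal cost of each edge is at most $\Gamma$ times its length. For a wide edge it is also at least its length.

A simple road path from $s$ to $o_i$ that avoids the spacers is a probe. Each $o_i$ is the end of some probe, and a probe has marginal cost at most $3A\Gamma$, which is less than that of a spacer. So rebalancers use only probes.

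Passengers from $o_2$ do not use a return edge, because any route along the chain is cheaper. They therefore never enter $o_1$ or $o_3$, and they cannot revisit $o_2$. The only other way to leave the chain is the middle edge of a wire, which leads back from an equation stage to a variable stage. From there the route would have to revisit the end vertex of that variable stage. So these passengers follow the chain.

Let $\xi\in\mathbb R^N$ list the passenger flows on the branches and the rebalancer flows on the probes. It ranges over the polytope $\Xi$ in which each stage sums to $1$ and the probes sum to $R$. Let $z_j$ be the passenger flow on the variable branch $z_j$, and let $y(\xi)$ be the delivery vector. By (2) and the choice of lengths, the objective equals
$$\text{constant}+w\cdot z+L\,H(y(\xi))+B\sum_{e\text{ stiff}}\psi(x_e(\xi)),$$
up to an error in $[0,\eta]$.

Suppose that every stiff edge carries exactly one unit. A wire with flow $u$ then forces passenger flow $1-u$ on both branches that it visits. Thus each equation branch carries the value of its literal, and $z\in P$. Each output probe carries $z_J$ and the input probe carries $z_0$, so $y(\xi)=\hat y(z)$.

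Conversely, every $z\in P$ arises in this way. The probes just mentioned carry at most $m+K+1\le R$ units, and the direct edge takes the rest.

Now apply Lemma 2 with $\eta=1/N$. One constant $C$ serves for all $L\le L_1$. It does not depend on $B$ and has polynomial bit size. Hence $B$, the lengths and the wide capacities, chosen in this order, have polynomial bit size too. ∎

A *circuit* is a list of rational affine functions $f_1,\dots,f_J$. On input $\tau\in[0,1]$ it computes
$$\bar z_0(\tau)=\tau,\qquad \bar z_k(\tau)=\max\{0,\,f_k(\bar z_0(\tau),\dots,\bar z_{k-1}(\tau))\}.$$
We require all these values to lie in $[0,1]$. The output is $g(\tau)=\bar z_J(\tau)$. To measure the size of a circuit, we write its coefficients in unary over a common denominator.

**Lemma 4 (Simulation of circuits).** *Given a circuit and positive rationals $L_0,L_1,\varepsilon$, there is a minimal instance with*
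$$|\delta(L)-g(\tau(L))|\le3\varepsilon\quad\text{for all }L\in(0,L_1],\qquad\text{where }\tau(L)=\min\{1,(L_0/L)^{1/4}\}.$$
*For fixed $L_0,L_1,\varepsilon$, it is computable in time polynomial in the size of the circuit.*

*Proof.* We first express the inequalities $z_k\ge f_k(z_0,\dots,z_{k-1})$ by unit equations. Clear denominators, and turn each inequality into an equation using a large enough integer multiple of a new slack variable in $[0,1]$. Remove negative coefficients by writing $-z=(1-z)-1$. Then add $z_0+(1-z_0)=1$ to the equation.

The result states that a list of literals sums to an integer $q$, and $q\ge1$ because the inequalities are solvable. For each literal $a$ in the list, introduce a variable $h_a$. Impose $qh_a+(1-a)=1$ for each $a$, together with $\sum_ah_a=1$. These are unit equations, and their total size $m$ is polynomial.

Let $\Lambda\ge1$ bound the absolute coefficients of the $f_k$. Choose, in order,
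$$K=\lceil(m+5)/\varepsilon\rceil,\qquad W=2(L_1R^5+2)/\varepsilon,\qquad w_k=W(4\Lambda+1)^{J-k}\quad(1\le k\le J).$$
Put $C_0=\sum_{k=1}^Jw_k+L_1R^5+2$. Let $\sigma\le1$ be the largest power of $1/2$ with
$$C_0\sigma^4\le0.15\,L_0\bigl(\varepsilon(1+\Lambda)^{-J}\bigr)^5. \tag{3}$$
Set $w_0=-0.75L_0\sigma^{-4}$, and give the auxiliary variables weight zero.

Since $H(y)=0.15(\sum_iy_i^5/\kappa_i^4-R)$ and $\kappa_1,\kappa_2\ge1$, we can write
$$\Phi_L(z)=S(z_0)+\sum_{k=1}^Jw_kz_k+Q(z)-0.15LR,$$
where $S(u)=0.15\,\sigma^{-4}(Lu^5-5L_0u)$ and $0\le Q(z)\le L_1R^5$. Fix $L\le L_1$, put $\tau=\tau(L)$, and take $z$ from Lemma 3.

*Step 1: the gates are evaluated correctly.* Put $e_k=z_k-\bar z_k(z_0)$, so that $e_0=0$. Comparing $z$ with the feasible point $\bar z(z_0)$ gives $\sum_{k\ge1}w_ke_k\le L_1R^5+2$.

From $z_k\ge\max\{0,f_k(z)\}$ we get $e_k\ge-\Lambda\sum_{j<k}|e_j|$, and therefore $e_k\ge|e_k|-2\Lambda\sum_{j<k}|e_j|$. As $\sum_{k>j}w_k\le w_j/(4\Lambda)$ for $j\ge1$,
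$$\sum_{k\ge1}w_ke_k\ge\sum_{j\ge1}|e_j|\Bigl(w_j-2\Lambda\sum_{k>j}w_k\Bigr)\ge\tfrac12W|e_J| .$$
Hence $|z_J-g(z_0)|\le\varepsilon$.

*Step 2: the input reads the penalty.* Comparing $z$ with $\bar z(\tau)$ gives $S(z_0)-S(\tau)\le C_0$. On the other hand, for $u\in[0,1]$,
$$S(u)-S(\tau)\ge0.15\,\sigma^{-4}L_0\,(u^5-5\tau^4u+4\tau^5).$$
For $L\ge L_0$, this is an identity when the factor $L_0$ is replaced by $L$, and the bracket is nonnegative. For $L<L_0$, it follows from $\tau=1$ and $u^5\le1$.

The bracket equals $(u-\tau)^2(u^3+2u^2\tau+3u\tau^2+4\tau^3)$, which is at least $|u-\tau|^5$. So (3) gives $|z_0-\tau|\le\varepsilon(1+\Lambda)^{-J}$. By induction over the gates, $g$ is $(1+\Lambda)^J$-Lipschitz. Hence $|g(z_0)-g(\tau)|\le\varepsilon$.

*Step 3: the output determines $\delta$.* The entries of $\hat y(z)-\kappa$ sum to zero. The second is $Kz_J-1$ and the third lies in $[-1,1]$. Thus $\frac12\|\hat y(z)-\kappa\|_1$ is within $2$ of $Kz_J$, and $R\delta(L)$ is within $3$ of $Kz_J$. Since $R-K=m+2$, we obtain $|\delta(L)-z_J|\le(m+5)/R\le\varepsilon$. Adding the three errors completes the proof. ∎

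The two main results now follow by choosing the circuit.

**Theorem 2 (Universality).** *Let $I\subset(0,\infty)$ be a compact interval, let $\gamma:I\to[0,1]$ be continuous, and let $\varepsilon>0$. Some minimal instance satisfies $|\delta(L)-\gamma(L)|\le\varepsilon$ for all $L\in I$.*

*Proof.* Take positive rationals $L_0,L_1$ with $I\subset[L_0,L_1]$. Extend $\tau\mapsto\gamma(L_0\tau^{-4})$ to a continuous map $[0,1]\to[0,1]$. Approximate it within $\varepsilon/2$ by a piecewise linear $g:[0,1]\to[0,1]$ with rational data. Then $g(\tau)=g(0)+\sum_ja_j\max\{0,\tau-\tau_j\}$ with $\tau_j\in[0,1]$, so $g$ is the output of a circuit. Apply Lemma 4 with a rational accuracy parameter of at most $\varepsilon/6$. ∎

**Theorem 3 (Hardness of tuning).** *Fix rationals $\varepsilon\in(0,\frac12)$ and $L_1\ge6$. For minimal instances with rational data, it is NP-hard to distinguish between the following cases:*

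*(a) $\delta(L)\le\varepsilon$ for some $L\in[1,6]$;*

*(b) $\delta(L)\ge1-\varepsilon$ for all $L\in(0,L_1]$.*

*In particular, $\inf\{L:\delta(L)\le\varepsilon\}$ is NP-hard to approximate within any constant factor.*

*Proof.* We reduce from 3-SAT with $\nu$ variables. As in [13], consider the maps of $[0,1]$ into itself given by
$$b(u)=3\max\{0,u-\tfrac13\}-3\max\{0,u-\tfrac23\},\qquad T(u)=3u-2b(u).$$
If $\tau=\sum_{j=0}^{\nu}2a_j3^{-j-1}$ with $a_j\in\{0,1\}$, then $b(T^j(\tau))=a_j$.

For any $\tau\in[0,1]$, give the $j$th Boolean variable the value $b(T^j(\tau))$, and give its negation one minus that value. Let $v(\tau)$ be the minimum, over the clauses, of the largest value of a literal in the clause. Put $g=1-\max\{0,2v-1\}$. The identities
$$\max\{u,u'\}=u+\max\{0,u'-u\},\qquad \min\{u,u'\}=u-\max\{0,u-u'\}$$
show that $g$ has a circuit of polynomial size.

If $a_1,\dots,a_\nu$ satisfy the formula, take $a_0=1$. The resulting $\tau\in[\frac23,1]$ has $g(\tau)=0$, and $\tau^{-4}\in[1,6]$. Conversely, if $v(\tau)>\frac12$ for some $\tau$, then rounding the values satisfies the formula. So an unsatisfiable formula gives $g\equiv1$.

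Lemma 4, with $L_0=1$ and accuracy parameter $\varepsilon/3$, yields (a) or (b), respectively. The last assertion follows because $L_1$ is arbitrary. ∎

## VI. Rebounds on a Ring Road

Large rebounds also occur on very simple networks. A network is *two-way* if every edge has a reverse edge with the same travel-time function. The mechanism below is that one unit of passenger flow displaces one unit of rebalancers from each of many roads along its route.

### A. The Construction

Fix an integer $K\ge1$ and reals $D\ge1$ and $\sigma>0$. Take a two-way ring with vertices
$$p_0,u_0,q_0,\;p_1,u_1,q_1,\;\dots,\;p_K,u_K,q_K$$
in cyclic order. The deficits are $1$ at $p_0$, $\sigma$ at $q_0$, and $D$ at every other $p_k$ and $q_k$. They are created by *local* requests of these sizes from $p_k$ and $q_k$ to $u_k$. We add the requests $(1,p_0,q_K)$ and $(1,q_K,p_0)$, which leave the deficits unchanged.

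The road $u_kq_k$ is stiff, with capacity $1+\sigma$ for $k=0$ and $D$ otherwise. All other roads are wide. The road $p_ku_k$ has the same length as $u_kq_k$. Each road $q_kp_{k+1}$ has a large length $M$. The closing road $q_Kp_0$ is shorter by exactly $1$ than the rest of the ring.

For $z\in[0,1]$, let $\hat y(z)$ deliver $(1-z,\sigma+z)$ to $(p_0,q_0)$, and $(D+1-z,D-1+z)$ to every other pair $(p_k,q_k)$. Put $h(z)=H(\hat y(z))$, and note that
$$\tfrac12\|\hat y(z)-\kappa\|_1=z+K(1-z). \tag{4}$$

### B. Analysis

**Lemma 5 (Rebound on the ring).** *Let $\Psi$ be admissible and suppose that $h(0)<h(\frac12)$. For every $\varepsilon>0$, there are road parameters and penalties $L<L'$ with*
$$|R\delta(L)-1|\le\varepsilon,\qquad R\delta(L')\ge\tfrac{K+1}2-\varepsilon .$$

*Proof.* The function $h$ is convex. Choose $L$ with $Lh'(1)<1$, so that $-z+Lh(z)$ has the unique minimizer $z=1$. Choose $L'>L$ with $L'(h(\frac12)-h(0))>\frac12$, so that all minimizers of $-z+L'h(z)$ lie below $\frac12$.

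Given $B$, take $M-1$ larger than every possible marginal cost of a road at some $u_k$, plus every possible difference of marginal dummy costs at $L$ or $L'$. Each local request then uses its direct road. Rebalancers from $u_k$ go directly to $p_k$ or $q_k$.

Fix the routing of $(1,q_K,p_0)$ at its optimal value. On stiff edges this request meets only local passengers, so it contributes a constant, up to the wide-edge error.

The remaining variables are the two route flows of $(1,p_0,q_K)$ and the two rebalancer flows from each $u_k$. Let $z$ be the flow of $(1,p_0,q_K)$ on the closing road. By (2), the objective equals
$$\text{constant}-z+LH(y)+B\sum_{k=0}^K\psi\bigl(x_{u_kq_k}/\kappa_{u_kq_k}\bigr)$$
up to an error in $[0,\eta]$, and likewise for $L'$. Since $x_{u_kq_k}=1-z+y_{q_k}$, the last sum vanishes exactly when $y=\hat y(z)$.

Apply Lemma 2 with $\eta$ small. At each of the two penalties, the delivery vector is then arbitrarily close to $\hat y(z)$ for a minimizer $z$ described above. The claim follows from (4). ∎

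**Theorem 4 (Worst rebound factor).** *Every instance satisfies $\delta(L')\le2\rho^{4/5}\delta(L)$ for all $L<L'$. There are two-way rings with arbitrarily large $\rho$ on which $\delta(L')\ge\rho^{4/5}\delta(L)/26>0$ for some $L<L'$.*

*Proof.* Write $\delta=\delta(L)$ and $\delta'=\delta(L')$. The upper bound is trivial if $\delta\ge\rho^{-4/5}$. Otherwise, the numbers $a_i=y_i/\kappa_i-1$ satisfy $|a_i|\le\rho\delta\le\rho^{1/5}$. As $\psi(1+a)=a^2(10+10a+5a^2+a^3)$ and $\rho\ge1$,
$$\sum_i\kappa_i\psi(y_i/\kappa_i)\le26\rho^{3/5}\cdot\rho\delta\sum_i\kappa_i|a_i|=52\rho^{8/5}R\delta^2 .$$
By (1) and the Cauchy–Schwarz inequality,
$$\sum_i\kappa_i\psi(y_i'/\kappa_i)\ge4\sum_i\frac{(y_i'-\kappa_i)^2}{\kappa_i}\ge16R\delta'^2 .$$
Lemma 1 now gives the upper bound.

For the lower bound, take $D=1$ and $\sigma=K^{-1/4}/6$. Then
$$h(0)=0.15K(\psi(2)+\psi(0))=0.15\cdot30K,\qquad h(\tfrac12)\ge0.15\,\sigma(2\sigma)^{-5}=0.15\cdot40.5K .$$
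Lemma 5 yields $\delta'/\delta>K/2$. Since $R\le4K$, we have $\rho\le24K^{5/4}$, and hence $K/2\ge\rho^{4/5}/26$. ∎

With $K=2$, Lemma 5 already gives a factor close to $3/2$ or larger. Consequently, every connected two-way network containing a cycle on at least nine vertices admits a rebound for suitable parameters and demand. To see this, subdivide a long road of the ring to fit the cycle, and make all roads off the cycle prohibitively slow.

Changing the dummy cost function does not remove the phenomenon.

**Theorem 5 (Other dummy costs).** *Let $\Psi$ be admissible with $\Psi(\frac12)>0$. Then $\delta(L')/\delta(L)$ is unbounded over two-way rings and penalties $L<L'$. This holds even if no dummy edge carries more than twice its capacity.*

*Proof.* Fix $K$ and take $\sigma=1$. As $\Psi(1)=\Psi'(1)=0$,
$$h(0)=KD\bigl(\Psi(1+1/D)+\Psi(1-1/D)\bigr)\to0\qquad(D\to\infty),$$
whereas $h(\frac12)\ge\Psi(\frac12)>0$. For large $D$, Lemma 5 gives a factor above $K/2$. Each deficit vertex receives rebalancers only from the adjacent $u_k$, whose supply is twice that deficit. ∎

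In particular, rebounds survive the linearization of BPR above 500% of capacity that is used in the implementation of [1].

## VII. A Reduction with Bypass Edges

Theorem 5 rules out a constant-factor guarantee, but leaves room for an additive one. In Section V, one small and overloaded dummy edge dominates the penalty. We prevent this by capping the marginal cost of each dummy edge.

Fix $\beta\ge1$ and give the dummy edge $(i,n)$ the travel time $L(1+0.15(x/\kappa_i)^\beta)$. The choice in [1] is $\beta=4$. Put $\mu=0.15(\beta+1)$. Add a parallel *bypass* from $i$ to $n$ with the constant travel time $L(1+\mu)$, which is the marginal cost of the dummy edge at capacity. The result is still a TAP.

Now let $y_i$ be the total flow from $i$ to $n$. The bypass carries exactly the part of $y_i$ that exceeds $\kappa_i$. Hence the penalty term is admissible, with
$$\Psi'(t)=-\mu\bigl(1-\min\{t,1\}^\beta\bigr). \tag{5}$$

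**Theorem 6 (Bounded rebounds).** *With bypass edges, the following hold on every instance.*

*(i) The real cost is at most $U(\kappa)$, and $\delta(L)^2\le U(\kappa)/(0.15LR)$.*

*(ii) For all $L<L'$,*
$$\delta(L')-\delta(L)\le\frac{\beta^\beta}{(\beta+1)^{\beta+1}}<\frac1{e\beta},\qquad \delta(L')\le\sqrt{\delta(L)} .$$

*The order $1/\beta$ is tight: some two-way ring has $\delta(L')-\delta(L)\ge1/(81\beta)$.*

*Proof.* Put $t_i=y_i/\kappa_i$, $d_i=\max\{0,1-t_i\}$ and $\omega(d)=1-(1-d)^\beta$. Let $\mathbb E$ denote the average with weights $\kappa_i/R$, so that $\delta=\mathbb E[d]$. For $d\in[0,1]$ we have $d\le\omega(d)\le\min\{1,\beta d\}$. Integrating (5) gives
$$\mu d^2/2\le\Psi(1-d)\le\mu\beta d^2/2 . \tag{6}$$

For (i), optimality gives $U(y)+LH(y)\le U(\kappa)$, and (6) gives $H(y)\ge0.15R\,\mathbb E[d^2]\ge0.15R\delta^2$.

For (ii), Lemma 1 and (5) give $\mathbb E[\omega(d')(t'-t)]\ge0$. Wherever $d_i'>0$, we have $t_i'-t_i\le d_i-d_i'$. Therefore $\mathbb E[\omega(d')(d-d')]\ge0$, and
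$$\delta'-\delta\le\mathbb E\bigl[(1-\omega(d'))(d'-d)\bigr]\le\mathbb E\bigl[(1-d')^\beta d'\bigr]\le\frac{\beta^\beta}{(\beta+1)^{\beta+1}} .$$
The same inequality yields $\delta'^2\le\mathbb E[d'^2]\le\mathbb E[\omega(d')d']\le\mathbb E[\omega(d')d]\le\delta$.

For tightness, use the ring with $K=3$, $\sigma=1$ and $D=13\beta$. By (6), $h(0)\le3\mu/26<\mu/8\le h(\frac12)$. Lemma 5 gives $\delta'-\delta\ge(1-2\varepsilon)/R$, and $R\le80\beta$. ∎

Part (i) retains both guarantees of [1]: the real cost does not exceed the AMoD optimum, and $\delta(L)\to0$. For $\beta=4$, the additive bound in (ii) is $256/3125<0.082$.

Part (ii) also gives binary search a guarantee. If the search rejects a penalty because $\delta$ exceeds the target $\delta_0$, then every smaller penalty has
$$\delta>\max\{\delta_0-1/(e\beta),\;\delta_0^2\}.$$
By Theorem 2, a rejection in the original reduction gives no positive lower bound of this kind that holds for all instances.

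## VIII. Discussion and Future Work

Rebounds arise from optimizing passenger routes together with rebalancing. With fixed passenger routes, a larger penalty never worsens any separable convex measure of imbalance. With one flexible request and three deficit vertices, the unfulfilled fraction can follow any continuous curve, and finding the smallest adequate penalty is NP-hard.

These are worst-case results. The instances of Section V use widely separated scales, and Theorem 3 relies on numbers written in binary. We have run no experiments, and we do not claim that rebounds are common in city data.

It would be useful to measure rebounds on real networks, along with the effect of bypass edges on the speed of Frank–Wolfe solvers. On the theoretical side, we do not know the sharp constant in Theorem 6, or exactly which two-way networks admit no rebound. We also do not know whether universality and hardness persist on planar two-way networks.
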